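# An exact line attractor in a chaotic balanced network with finite connectivity

Claude

*Autonomous unpublished manuscript*

## Abstract

Shaham and Burak showed that two mutually inhibiting balanced networks have a line of steady states when both the population size $N$ and the number $K$ of inputs per neuron are infinite. At finite $K$ their line is only approximate. We show that the limit in $K$ is unnecessary. For every odd $K\ge3$ we construct a sparse random network of two inhibitory populations whose $N\to\infty$ dynamics have an exact, globally attracting line of steady states. The neurons are deterministic binary units with a common threshold, drive and synaptic strength. They differ only in how their inputs are divided between the populations, and we find the unique distribution of this division that works. The network is balanced for large $K$, and it is chaotic at every interior point of the line.

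We also prove a lower bound for this architecture, allowing symmetrically distributed thresholds. If all mean inputs are $O(C)$, where $1\le C\le\sqrt K/20$, the least possible drift is $e^{-\Theta(C^2)}$, whatever the value of $K$. Exactness therefore requires a Gaussian tail of poorly balanced neurons, which is what the construction has. Finally, for all large odd $K$ and $N\to\infty$, every closed manifold is an exact attractor of a balanced excitatory–inhibitory network with finitely many populations.

## Introduction

A circuit that stores a continuous parameter as persistent activity needs a continuum of steady states. In the simplest models, feedback cancels the decay of activity at every level of activity, which is possible because the neurons respond linearly [3]. A small nonlinearity generally leaves a few fixed points, connected by slow drift [4].

Shaham and Burak [1] proposed that the balanced state could supply the required linearity. In that state, large excitatory and inhibitory inputs cancel and the remaining fluctuations drive irregular activity. The cancellation imposes linear equations on the population rates, even though the neurons are binary threshold units [2]. By making these equations singular, they obtained a line of steady states in the limit $N\to\infty$, $K\to\infty$.

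At finite $K$, the nonlinearity of the neurons re-enters the equations. The nullclines in [1] then bend and no longer coincide, so the stored value drifts even in an infinitely large network. This leaves two questions. Can a chaotic balanced network have an exact continuum of steady states at finite $K$? If it can, what does exactness require of the wiring?

#### Earlier work on continuous attractors

Balanced networks can support discrete sets of persistent states [5, 6]. Graded persistence has been obtained by adding short-term plasticity [7], derivative feedback [8], or a weak attractor connectivity on top of the balanced one [9]. Rotational symmetry gives exact rings of steady states in models with a continuum of neuron labels [10, 11]. Without symmetry, heterogeneous nonlinear responses can be combined by fitting or training into an approximate attractor [12, 13]. In balanced networks, broad heterogeneity of in-degrees has mainly been studied as an obstacle to balance [14]. We know of no earlier balanced network with finitely many neuron types and an exact continuum of steady states at finite $K$.

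Below we obtain one from a particular distribution of in-degrees, of width $\sqrt K$. It rests on a short identity for majority gates. This identity is an analogue, on the Boolean cube, of one on the sphere that is used to simulate quantum correlations [15, 16]; see [17, Theorem 4]. We prove that the resulting network is chaotic, that the distribution is unique, and that its tail is optimal within the architecture, up to a constant in the exponent. We then extend the construction to other attractors. Like the existence result in [1], our theorems concern the limit $N\to\infty$.

## Results

### Two populations with biased mutual inhibition

We use the binary neurons and asynchronous updates of [1, 2]. There are two inhibitory populations of $N$ neurons. Each neuron has $K=2L+1\ge3$ inputs of strength $-1/\sqrt K$ and receives the external drive $\sqrt K/2$.

A neuron has a *type* $(n,\theta)$, where $n$ is odd, $|n|\le K$, and $\theta$ is even. It takes $(K+n)/2$ inputs from the opposite population and $(K-n)/2$ from its own, with partners chosen at random. At the times of a Poisson process with mean interval $\tau$, its state $\sigma\in\{0,1\}$ is set to $\Theta(u)$. Here $\Theta$ is the step function and

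$$u=\frac{\sqrt K}{2}-\frac1{\sqrt K}\sum_{j=1}^K\sigma_j-\frac{\theta}{2\sqrt K}.\tag{1}$$

The parities ensure that $u\ne0$. Types are drawn independently from a *wiring law* $q$. This is a probability distribution that is the same in both populations and is invariant under $\theta\to-\theta$. Our construction has $\theta=0$, so a neuron turns on when fewer than half of its inputs are active. Other thresholds are included for the lower bound.

Let $F_i(m_1,m_2)$ be the probability that $u>0$ for a neuron of random type in population $i$, when inputs from population $l$ are independently active with probability $m_l$. The mean field equations are

$$\tau\dot m_i=-m_i+F_i(m_1,m_2).\tag{2}$$

They involve no Gaussian approximation, and are exact at fixed $K$ in the following sense.

**Proposition 1.** *Let the initial states be independent of each other and of the wiring, with means $m_i(0)$. The fraction $m_i^N(t)$ of active neurons in population $i$ satisfies*

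$$\mathbb E\big(m_i^N(t)-m_i(t)\big)^2\le \frac{8K}{N}\,e^{2(K-1)t/\tau}.$$

For every wiring law, the line

$$\mathcal L=\{(m_1,m_2)=(x,1-x):\ 0\le x\le1\}$$

is invariant, attracts all solutions, and contains all steady states (*Methods*). The position $x$ is the stored value. For a general wiring law it drifts.

### An exact continuum of steady states

Define the wiring law $p$ by $\theta=0$ and

$$p(n)=\frac{n\binom{K}{(K+n)/2}}{K\binom{2L}{L}},\qquad n=1,3,\dots,K.\tag{3}$$

This is the distribution of $n$ obtained by tossing a fair coin for each input, reweighted by the positive part of $n$.

**Theorem 1.** *Let $K\ge3$ be odd.*

*(a) For the wiring law $p$, every point of $\mathcal L$ is a steady state of Eq. 2.*

*(b) For this law, every solution converges to a point of $\mathcal L$. With $\delta=m_1+m_2-1$,*

$$|\delta(t)|\le|\delta(0)|e^{-2t/\tau},\qquad |m_i(t)-m_i(0)|\le|\delta(0)|.$$

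*(c) No other wiring law with $\theta=0$ has infinitely many steady states.*

The case $K=3$ shows the mechanism. Half of the neurons take all three inputs from the opposite population, and the other half take two. Put $\mu=2x-1$. On $\mathcal L$, the mean values of $2\sigma-1$ for these two types in population 1 are

$$\tfrac12(3\mu-\mu^3)\qquad\text{and}\qquad\tfrac12(\mu+\mu^3),$$

and their average is $\mu$. For larger $K$, the law $p$ cancels all the nonlinear terms at once.

### Balance and chaos along the line

Exact persistence would be trivial if each neuron simply copied another one. The next result shows that the network is in a very different regime. Call an input *pivotal* if flipping it would change the outcome of an update. Let $\Lambda(x)$ be the mean number of pivotal inputs at position $x$.

**Theorem 2.** *Take the wiring law $p$ and $0<x<1$. Start from independent states with means $(x,1-x)$, and let $N\to\infty$.*

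*(a) Given $n$, the input $u$ has mean $\pm(x-\frac12)n/\sqrt K$ and variance $x(1-x)$. For $C\ge1$,*

$$p(n>C\sqrt K)\le e^{-C^2/9}.$$

*As $K\to\infty$, $n/\sqrt K$ converges to the Rayleigh distribution, with density $\zeta e^{-\zeta^2/2}$.*

*(b) We have $\Lambda>1$ for every odd $K\ge3$, and $\Lambda\sim\sqrt{8Kx(1-x)/\pi}$ as $K\to\infty$. The Jacobian of Eq. 2 has eigenvalues $0$ and $-(\Lambda+1)/\tau$.*

*(c) Run two copies with the same wiring and update times. In the second copy, redraw each initial state independently with any fixed positive probability. The fraction of neurons on which the copies differ converges, as $t\to\infty$, to a limit $h^*>0$ that does not depend on that probability. Infinitesimal differences grow at the rate $(\Lambda-1)/\tau$.*

*(d) If $\Lambda>2$, there is $c>0$ such that, for all $t>s\ge0$, the fraction of neurons with different states at times $s$ and $t$ is at least $c(1-e^{-(t-s)/\tau})$. For fixed $x$, one value of $c$ works for all large $K$.*

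By (a), the recurrent inhibition cancels the drive $\sqrt K/2$ and leaves a mean and fluctuations of order one. This is the balanced state. Part (c) is the usual notion of chaos for binary networks [2, 19]. Part (d) shows that the neurons keep flipping, at a mean rate of at least $c/\tau$, while the stored value stays fixed.

### A lower bound on the drift

The law $p$ includes a few neurons with $n\gg\sqrt K$, whose mean input is large. We now ask whether they can be removed, perhaps with the help of heterogeneous thresholds. For a wiring law $q$, define

$$v(q)=\max_{1/4\le x\le3/4}\tau|\dot x|,\qquad \nu_q(C)=q\big(\max(|n|,|\theta|)>C\sqrt K\big).$$

The first quantity is the drift on the middle half of $\mathcal L$. The second is the fraction of poorly balanced neurons, since the largest mean input of type $(n,\theta)$ along $\mathcal L$ has magnitude $(|n|+|\theta|)/(2\sqrt K)$.

**Theorem 3.** *There is an absolute constant $A$ such that, for every odd $K$, every $1\le C\le\sqrt K/20$, and every wiring law $q$,*

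$$v(q)+\nu_q(C)\ge e^{-AC^2}.\tag{4}$$

*Conversely, $v(p)=0$ and $\nu_p(C)\le e^{-C^2/9}$, and some wiring law has $\nu_q(C)=0$ and $v(q)\le e^{-C^2/9}$.*

Thus every exact line attractor in this architecture has a tail of at least Gaussian size. If the mean inputs are instead bounded by a constant, no tuning of in-degrees and thresholds makes the drift vanish, even as $K\to\infty$.

### Excitatory–inhibitory circuits and other attractors

The construction also works with both kinds of neuron. Consider $d$ modules, each consisting of an excitatory and an inhibitory population with the same $\tau$. Each neuron has $K$ inputs, of strength $+1/\sqrt K$ or $-1/\sqrt K$ according to the presynaptic population. Its threshold is $n/(2\sqrt K)$, where $n$ now denotes the excess of excitatory over inhibitory inputs. The numbers of inputs from the $2d$ populations are drawn from a law that depends only on the neuron's module. Proposition 1 applies unchanged.

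With one module and the law $p$, the proof of Theorem 1(a) shows that every state with equal excitatory and inhibitory rates is steady. More modules allow any topology.

**Theorem 4.** *For every closed smooth manifold $M$ there are $d$ and $K_0$ with the following property. For every odd $K\ge K_0$, some $d$-module network has mean field dynamics with a manifold of steady states diffeomorphic to $M$, along which all transverse eigenvalues are negative. On this manifold the rates are bounded away from $0$ and $1$. The fraction of neurons whose mean input, given their type, exceeds $C$ in magnitude is at most $Be^{-C^2}$. These bounds and the constant $B$ do not depend on $K$. For a circle, $d=2$ suffices.*

In particular, four populations can hold an exact ring attractor, although their wiring has no continuous symmetry.

## Discussion

#### The source of linearity

In [1], strong feedback reduces the nonlinear terms in the steady state equations to relative order $1/\sqrt K$. Here these terms cancel across neurons. At large $K$, a neuron in population 1 with $n=\zeta\sqrt K$ has the sigmoidal tuning curve $\mathcal N(\zeta\mu/\sqrt{1-\mu^2})$, where $\mathcal N$ is the standard normal distribution function. Theorem 1(a) is a finite $K$ form of

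$$\int_0^\infty \zeta e^{-\zeta^2/2}\,\mathcal N\!\Big(\frac{\zeta\mu}{\sqrt{1-\mu^2}}\Big)\,d\zeta=\frac{1+\mu}2 .$$

Strong feedback is still present. It produces the fast transverse relaxation in Theorem 2(b).

#### Tuning and finite size

Exactness still requires tuning, as Theorem 1(c) shows. An error $\eta$ in the wiring law, measured in total variation, causes a drift of at most $\eta/\tau$. However, shifting all values of $n$ by a small fraction of $K$ is a large error in this measure. The sensitivity to the mean coupling found in [1] is therefore not removed.

We also do not improve the $1/N$ diffusivity found in [1]. Proposition 1 justifies the limit $N\to\infty$, but it controls only times of order $(\tau/K)\log N$ and gives no useful lifetime at cortical sizes. Theorem 3 is specific to the two-population architecture, and we prove chaos only for the network of Theorem 1.

## Methods

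### Model and the limit $N\to\infty$

Each presynaptic partner is chosen independently and uniformly from the prescribed population, with repetitions allowed. Wiring, update times and initial states are independent. We prove Proposition 1 by the usual tree argument for diluted networks [18].

Choose a neuron at random and explore its ancestry backward from time $t$. If it has not been updated, stop. Otherwise explore each of its $K$ inputs backward from its last update. This exploration determines the neuron's whole trajectory on $[0,t]$. Until a neuron is encountered twice, it agrees with a random tree in which each node has its own type, clock and initial state, and an independent uniform label.

On the tree, the inputs to a node are independent. Conditioning on the last update gives

$$m_i(t)=e^{-t/\tau}m_i(0)+\int_0^t e^{-(t-s)/\tau}F_i(m(s))\,\frac{ds}\tau$$

for the probability that the root is active. This is Eq. 2.

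Each lineage splits into $K$ at rate $1/\tau$. The number $Y$ of leaves therefore satisfies $\mathbb EY=e^{(K-1)t/\tau}$ and

$$\tau\frac{d}{dt}\mathbb EY^2=2(K-1)\mathbb EY^2+(K-1)^2\mathbb EY,$$

so $\mathbb EY^2\le Ke^{2(K-1)t/\tau}$. The tree has at most $2Y$ nodes. Hence some label is repeated among two independent trees with probability at most $8\,\mathbb EY^2/N$.

Now $\mathbb E(m_i^N-m_i)^2=\mathbb E(\sigma-m_i)(\sigma'-m_i)$, where $\sigma,\sigma'$ are the states of two independently chosen neurons. The product has mean zero on independent trees, and its range has length at most one. This proves Proposition 1. The same coupling shows that the fractions in Theorem 2(c, d) converge to the corresponding probabilities on the tree.

### Dynamics on the line

Set $y=2\sigma-1$ in population 1 and $y=1-2\sigma$ in population 2. On $\mathcal L$, the input variables $y_1,\dots,y_K$ are independent with common mean $\mu=2x-1$. Set $\varepsilon_j=1$ for an input from the opposite population and $\varepsilon_j=-1$ otherwise, so that $n=\sum_j\varepsilon_j$. We list the inputs in random order.

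By Eq. 1, an update gives $y=\operatorname{sgn}(\varepsilon\cdot y-\theta)$ in population 1 and $y=\operatorname{sgn}(\varepsilon\cdot y+\theta)$ in population 2. Since $q$ is symmetric in $\theta$, both have mean

$$\Phi(\mu)=\mathbb E\operatorname{sgn}(\varepsilon\cdot y-\theta),$$

and $\Phi$ is an odd polynomial. Thus $F_1+F_2=1$ on $\mathcal L$, the line is invariant, and

$$\tau\dot\mu=\Phi(\mu)-\mu.\tag{5}$$

Each $F_i$ is nonincreasing in both arguments. If $\delta=m_1+m_2-1\ge0$, comparison with the point $(m_1,1-m_1)$ gives $F_1+F_2\le1$, so $\tau\dot\delta\le-\delta$. The inequalities reverse if $\delta\le0$. Hence $\mathcal L$ attracts all solutions and contains all steady states.

We will need the Fourier coefficients of a threshold gate [20]. Write $\mathbb E_0$ for the average over uniform signs, $e_k$ for the $k$th elementary symmetric polynomial, and

$$P_\theta=2^{-2L}\binom{2L}{L+\theta/2}\le K^{-1/2}.$$

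An input of $\operatorname{sgn}(n-\theta)$ is pivotal exactly when the other $2L$ inputs sum to $\theta$. Averaging over one input and symmetrizing over the others gives, for $|\theta|\le2L$,

$$\mathbb E_0\big[\varepsilon_1\cdots\varepsilon_{2k+1}\operatorname{sgn}(n-\theta)\big]=P_\theta\,\frac{e_{2k}(\varepsilon')}{\binom{2L}{2k}},\tag{6}$$

where $\varepsilon'\in\{\pm1\}^{2L}$ is any vector with sum $\theta$. For $\theta=0$ this coefficient is

$$M_{2k+1}=(-1)^kP_0\binom Lk\Big/\binom{2L}{2k}\ne0.\tag{7}$$

### Proof: the line is exact and the wiring law is unique

Let $Z=\mathbb E_0|n|=KP_0$. Under $p$, the vector $\varepsilon$ has density $(|n|+n)/Z$ with respect to uniform signs. Fix any $y\in\{\pm1\}^K$. The substitution $\varepsilon\to-\varepsilon$ gives $\mathbb E_0[|n|\operatorname{sgn}(\varepsilon\cdot y)]=0$. The substitution $\varepsilon_j\to\varepsilon_jy_j$ gives $\mathbb E_0[\varepsilon_j\operatorname{sgn}(\varepsilon\cdot y)]=P_0y_j$. Therefore

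$$\mathbb E_p\operatorname{sgn}(\varepsilon\cdot y)=\frac1K\sum_{j=1}^Ky_j.\tag{8}$$

Averaging over $y$ gives $\Phi(\mu)=\mu$, which proves Theorem 1(a).

For (b), suppose that $\delta\ge0$. Monotonicity and (a) give

$$F_1(m_1,m_2)\le F_1(1-m_2,m_2)=m_1-\delta.$$

Thus $\tau\dot m_1\le-\delta$, and likewise $\tau\dot m_2\le-\delta$. Since $\mathcal L$ is invariant, $\delta$ stays nonnegative. Both rates decrease, and their total decrease is at most $\delta(0)$. The case $\delta\le0$ is symmetric.

For (c), take a wiring law with $\theta=0$, and let $\rho(\varepsilon)$ be its density, a symmetric function of the signs. The Fourier expansion of the gate gives

$$\Phi(\mu)=\sum_{k\text{ odd}}\binom Kk M_k\,\mathbb E_0[\rho\,\varepsilon_1\cdots\varepsilon_k]\,\mu^k .$$

By Eq. 7, $\Phi$ determines the odd part of $\rho$. Infinitely many steady states force $\Phi(\mu)\equiv\mu$, so this odd part is $n/Z$. Since $\rho\ge0$, the even part is at least $|n|/Z$. Both the even part and $|n|/Z$ have mean one, so they are equal. Hence the law is $p$. ∎

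### Proof: balance, chaos and sustained activity

**Part (a).** We have $u=\pm\,\varepsilon\cdot y/(2\sqrt K)$, which gives the mean and variance. Eq. 3 can be written as

$$p(2j+1)=\Big[\binom{2L}{L+j}-\binom{2L}{L+j+1}\Big]\Big/\binom{2L}{L}.$$

Summing, for $j\le L$,

$$p(n\ge2j+1)=\prod_{i=1}^j\Big(1-\frac{2i-1}{L+i}\Big)\le e^{-j^2/K}.$$

If $2j+1>C\sqrt K\ge1$, then $j>C\sqrt K/3$, which proves the tail bound. For $j\sim\zeta\sqrt K/2$, the product tends to $e^{-\zeta^2/2}$.

**Part (b).** Write $\Lambda=\Lambda_++\Lambda_-$, counting separately the pivotal inputs from the opposite population and from the neuron's own. On $\mathcal L$,

$$\frac{\partial F_1}{\partial m_2}=\frac{\partial F_2}{\partial m_1}=-\Lambda_+,\qquad \frac{\partial F_1}{\partial m_1}=\frac{\partial F_2}{\partial m_2}=-\Lambda_-.$$

Differentiating $F_1(x,1-x)=x$ gives $\Lambda_+-\Lambda_-=1$. The type $n=1$ has inputs from its own population, so $\Lambda_->0$ and $\Lambda=1+2\Lambda_->1$. All four entries of the Jacobian equal $-\Lambda_+/\tau$, which gives the eigenvalues.

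By the local central limit theorem, an input to a neuron with $n=\zeta\sqrt K$ is pivotal with probability

$$\sqrt{\frac{2}{\pi K(1-\mu^2)}}\;\exp\Big(-\frac{\zeta^2\mu^2}{2(1-\mu^2)}\Big)+o(K^{-1/2}),$$

uniformly in $n$. The Rayleigh average of the exponential is $1-\mu^2$. Hence $\Lambda\sim\sqrt{2K(1-\mu^2)/\pi}$.

**Part (c).** Let the pairs $(y_j,y_j')$ be independent, with both means equal to $\mu$ and with disagreement probability $h$. Let $H(h)$ be the probability that $\operatorname{sgn}(\varepsilon\cdot y)\ne\operatorname{sgn}(\varepsilon\cdot y')$, averaged over $p$. Put $\bar h=2x(1-x)$, so that each pair has correlation $r=1-h/\bar h$.

Expand $\chi_\varepsilon=\Theta(\varepsilon\cdot y)$ in the orthonormal product basis of the biased cube [20, Chapter 8]. This gives

$$H(h)=2\,\mathbb E_p\sum_S\hat\chi_\varepsilon(S)^2\big(1-r^{|S|}\big).$$

On $[0,\bar h]$, the function $H$ is therefore increasing and concave, with $H(0)=0$ and $H'(0)=\Lambda$. Moreover $H(\bar h)=2\,\mathbb E_p\operatorname{Var}\chi_\varepsilon\le\bar h$, because the overall mean of $\chi_\varepsilon$ is $x$.

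On the tree, the disagreement between the copies is the same in both populations and obeys

$$\tau\dot h=-h+H(h),\qquad 0<h(0)\le\bar h.$$

Since $H$ is concave and $H'(0)>1$, there is exactly one fixed point in $(0,\bar h]$, and it attracts that interval. Linearizing at zero gives the growth rate.

**Part (d).** Choose $c\in(0,\bar h]$ with $H(c)\ge2c$, which is possible if $\Lambda>2$. Let $f(t,s)$ be the probability that the root has different states at times $s<t$. Let $s^*$ and $t^*$ be its last updates before these times, extending the Poisson clock to negative times for this purpose. Then $f=\mathcal Tf$, where

$$(\mathcal Tf)(t,s)=\mathbb E\Big[\mathbf 1_{t^*>s}\Big(\mathbf 1_{s^*\ge0}\,H\big(f(t^*,s^*)\big)+\mathbf 1_{s^*<0}\,\bar h\Big)\Big].$$

The second term covers the case in which the state at time $s$ is still the independent initial state. Since $H$ is Lipschitz, $\mathcal T$ is a contraction for the norm $\sup e^{-\beta t}|f(t,s)|$ when $\beta$ is large. It suffices to show that $\mathcal T$ preserves the closed set of functions satisfying

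$$c\big(1-e^{-(t-s)/\tau}\big)\le f(t,s)\le\bar h.$$

The upper bound follows from $H\le\bar h$. For the lower bound, use concavity and $\bar h\ge H(c)\ge2c$. When $t^*>s$, the expression in parentheses is at least $2c(1-e^{-(s-s^*)/\tau})$. The age $s-s^*$ is exponential with mean $\tau$ and is independent of the event $t^*>s$. The last quantity thus has mean $c$, and the event has probability $1-e^{-(t-s)/\tau}$, as required.

Finally, fix $c$ and let $K\to\infty$. Given $\zeta$, the pair $(\varepsilon\cdot y,\varepsilon\cdot y')/\sqrt K$ becomes Gaussian, with means $\zeta\mu$, variances $1-\mu^2$ and correlation $1-c/\bar h$. Averaged over $\zeta$, its coordinates have opposite signs with probability at least a positive constant, depending on $x$, times $\sqrt c$. For small $c$ this exceeds $2c$. The same $c$ therefore works for all large $K$. ∎

### Proof: the lower bound

The converse statements in Theorem 3 follow from Theorems 1(a) and 2(a). For the second one, modify $p$ by assigning $n=1$ to all neurons with $n>C\sqrt K$. This changes $F_1$ by at most $e^{-C^2/9}$.

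To prove Eq. 4, we find a linear combination of Taylor coefficients that equals one for the function $\mu$ and is small for every well balanced neuron. Call a type *good* if $|n|,|\theta|\le C\sqrt K$. Let $\Phi_{\rm g}$ be the contribution of the good types to $\Phi$. It is odd, so we may write

$$G(\mu)=\Phi_{\rm g}(\mu)-\mu=\sum_{k=0}^Lg_k\mu^{2k+1}.$$

By Eq. 5,

$$\eta:=\max_{-1/2\le\mu\le1/2}|G(\mu)|\le2v(q)+\nu_q(C).\tag{9}$$

**Step 1: the coefficients of one type.** By Eq. 6, the coefficient of $\mu^{2k+1}$ in the mean output of a good type is $\gamma_kQ(k)$, where

$$\gamma_k=\frac{\binom Lk^2}{\binom{2L}{2k}},\qquad Q(k)=P_\theta\,a(k)\,b(k),$$

$$a(k)=\frac{(-1)^ke_{2k+1}(\varepsilon)}{\binom Lk},\qquad b(k)=\frac{(-1)^ke_{2k}(\varepsilon')}{\binom Lk}.$$

Vandermonde's identity expresses $\binom{2L}{2k}$ as a sum of at most $2k+1$ terms, the largest of which is $\binom Lk^2$. Hence $1/(2k+1)\le\gamma_k\le1$.

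Evaluate $\prod_j(1+w\varepsilon_j)$ and $\prod_j(1+w\varepsilon'_j)$ at $w=i\tan\varphi$, and take imaginary and real parts respectively. With $\xi=\sin^2\varphi$, this gives

$$\frac{\sin n\varphi}{\sin\varphi}=\sum_ka(k)\binom Lk\xi^k(1-\xi)^{L-k},\qquad \cos\theta\varphi=\sum_kb(k)\binom Lk\xi^k(1-\xi)^{L-k}.$$

The left sides have the terminating Chebyshev expansions

$$\frac{\sin n\varphi}{\sin\varphi}=\sum_j\frac{(-\xi)^j\,n}{(2j+1)!}\prod_{i=1}^j\big(n^2-(2i-1)^2\big),\qquad \cos\theta\varphi=\sum_j\frac{(-\xi)^j}{(2j)!}\prod_{i=0}^{j-1}\big(\theta^2-4i^2\big).$$

In the basis $\binom Lk\xi^k(1-\xi)^{L-k}$, the monomial $\xi^j$ has coefficients $\binom kj/\binom Lj$. It follows that $a(k)=\sum_{j\le L}a_j\binom kj$ and $b(k)=\sum_{j\le L}b_j\binom kj$, with

$$\frac{|a_j|}{|n|},\ |b_j|\ \le\ \frac{(C^2K)^j}{(2j)!\binom Lj}\ \le\ \frac{z^j}{j!},\qquad z=5C^2.\tag{10}$$

The last step uses $K\le3L$, $\binom Lj\ge L^j/(e^jj!)$ and $(2j)!\ge2^j(j!)^2$. Since $P_\theta|n|\le C$, we obtain

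$$|Q(k)|\le C\Big(\sum_j\frac{(kz)^j}{(j!)^2}\Big)^2\le Ce^{4\sqrt{kz}}.\tag{11}$$

**Step 2: a finite difference.** Put $\ell=\lceil164C^2\rceil$. The assumption $C\le\sqrt K/20$ ensures that $\ell\le L$. We can write $a(k)=\sum_{I\subseteq\{1,\dots,k\}}a_{|I|}$, and similarly for $b(k)$. Inclusion–exclusion then gives

$$\sum_{k=0}^\ell(-1)^{\ell-k}\binom\ell k\,a(k)b(k)=\sum_{I\cup J=\{1,\dots,\ell\}}a_{|I|}\,b_{|J|}.$$

There are $3^\ell$ terms on the right. In each one, $s=|I|+|J|\ge\ell\ge2z$. By Eq. 10, each term has magnitude at most $|n|(2z)^s/s!\le|n|(2ez/\ell)^\ell$. Thus, for every good type,

$$\Big|\sum_{k=0}^\ell(-1)^k\binom\ell kQ(k)\Big|\le C\Big(\frac{6ez}{\ell}\Big)^\ell\le C2^{-\ell}\le\frac12 .$$

Average over the good types and subtract the contribution of $\mu$, which equals one. This yields

$$\Big|\sum_{k=0}^\ell(-1)^k\binom\ell k\frac{g_k}{\gamma_k}\Big|\ge\frac12,\qquad\text{hence}\qquad\max_{k\le\ell}|g_k|\ge\frac{2^{-\ell-1}}{2\ell+1}.\tag{12}$$

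**Step 3: from coefficients to drift.** By Eq. 11 and $4\sqrt{kz}\le k/2+8z$, on the complex disc $|\mu|\le3/4$ we have

$$|G(\mu)|\le1+Ce^{8z}\sum_{k\ge0}\big(9\sqrt e/16\big)^k\le e^{45C^2}.$$

We use the two-constants theorem [21, Section 4.3]. It states that a holomorphic function bounded by $R$ on a domain, and by $\eta\le R$ on part of its boundary, is bounded by $R(\eta/R)^\omega$ at points where that part has harmonic measure at least $\omega$.

Apply it to the disc slit along $[-1/2,1/2]$. On the circle $|\mu|=1/4$, the harmonic measure of the slit is at least an absolute constant $\omega>0$. So $|G|\le\eta^\omega e^{45C^2}$ on that circle, and Cauchy's estimate gives

$$\max_{k\le\ell}|g_k|\le4^{2\ell+1}\eta^\omega e^{45C^2}.$$

Together with Eq. 12 and $\ell\le165C^2$, this implies $\eta\ge e^{-A'C^2}$ for an absolute constant $A'$. Eq. 9 now gives Eq. 4. ∎

### Proof: exact attractors of any topology

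The two populations of a module have the same input statistics, so the difference between their rates decays as $e^{-t/\tau}$. We work on the invariant subspace where these differences vanish. Write $(1+\mu_i)/2$ for the common rate in module $i$.

Let input $j$ come from module $i_j$, with synaptic sign $\varepsilon_j$, and put $y_j=2\sigma_j-1$. An update gives $\operatorname{sgn}(\varepsilon\cdot y)$, and $y_j$ has mean $\mu_{i_j}$. In this subsection $\mathbb E_0$ also averages over independent uniform choices of the $i_j$.

**Step 1: exact polynomial responses.** For a multi-index $\alpha\in\mathbb N^d$ of odd degree $k$, define

$$\psi_\alpha=(d/K)^{k/2}\prod_{i=1}^d\alpha_i!\;e_{\alpha_i}\big(\varepsilon_j:\ i_j=i\big).$$

Summing over ordered $k$-tuples of distinct inputs gives

$$\mathbb E_0\big[\psi_\alpha\operatorname{sgn}(\varepsilon\cdot y)\big]=c_{K,k}\,\mu^\alpha,\qquad c_{K,k}=(dK)^{-k/2}\,\frac{K!}{(K-k)!}\,M_k,$$

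where the inputs $y$ are averaged as well. By Eq. 7, $c_{K,k}$ tends to a nonzero limit $c_k$ as $K\to\infty$, and $c_1>0$.

Let $g$ be a standard Gaussian vector in $\mathbb R^d$. The generating functions $\prod_{j:i_j=i}(1+w\varepsilon_j\sqrt{d/K})$ converge jointly in distribution to $e^{wg_i-w^2/2}$. Hence the $\psi_\alpha$ converge jointly to the Hermite polynomials $\mathrm{He}_\alpha(g)$. Also $\mathbb E_0\psi_\alpha^2\le\prod_i\alpha_i!$, so the $L^1$ norms of their linear combinations converge.

Define a linear bijection $T$ on odd polynomials by $T\,\mathrm{He}_\alpha=c_{|\alpha|}\mu^\alpha$. It commutes with orthogonal transformations, because it is Gaussian convolution followed by a rescaling of each homogeneous degree.

Suppose that $R=\sum_\alpha R_\alpha\mathrm{He}_\alpha$ is odd and that $\mathbb E|R(g)|<1$. Set

$$\rho=\sum_\alpha R_\alpha\frac{c_{|\alpha|}}{c_{K,|\alpha|}}\psi_\alpha .$$

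For all large $K$ we have $\mathbb E_0|\rho|<1$, so

$$1-\mathbb E_0|\rho|+|\rho|+\rho\tag{13}$$

is a probability density for the inputs of a neuron. The terms that are even under $\varepsilon\to-\varepsilon$ contribute nothing to the mean output. The mean output is therefore *exactly* $(TR)(\mu)$. In particular, $|TR|<1$ on $[-1,1]^d$.

Under uniform signs, the mean input $\sum_j\varepsilon_j\mu_{i_j}/(2\sqrt K)$ exceeds $C$ in magnitude with probability at most $2e^{-2C^2}$, by Hoeffding's inequality. The density in Eq. 13 is bounded in $L^2$ uniformly in $K$. The Cauchy–Schwarz inequality gives the bound $Be^{-C^2}$ in the theorem.

**Step 2: an attracting sphere.** For $d\ge2$, a positive integer $\ell$ and $\frac12<\beta<1$, let

$$R_i(g)=\beta\,\frac{g_i|g|^{2\ell}}{\mathbb E\big[|g_i|\,|g|^{2\ell}\big]},\qquad i=1,\dots,d.$$

Each $R_i$ has $L^1$ norm $\beta$. Orthogonal equivariance gives $TR_i=\mu_iS(|\mu|^2)$ for a polynomial $S$. The value $S(0)=c_1\mathbb E[g_1R_1]$ is a positive constant times $\beta\,\mathbb E|g|^{2\ell+2}/\mathbb E|g|^{2\ell+1}$, which diverges with $\ell$. Fix $\ell$ so that $S(0)>1$ for all allowed $\beta$. Evaluating $TR_1$ at $(1,0,\dots,0)$ shows that $S(1)<1$.

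Since $S$ is proportional to $\beta$, we can choose $\beta$ so that $1$ is not a critical value of $S$. The first positive solution $r^2$ of $S(r^2)=1$ then satisfies $r<1$ and $S'(r^2)<0$.

Let $V$ be any odd polynomial vector field with $\mu\cdot V=0$. For small $\eta>0$, each $R_i+\eta T^{-1}V_i$ still has $L^1$ norm below one. By Step 1, for all large odd $K$ there is a network with the exact dynamics

$$\tau\dot\mu=\big(S(|\mu|^2)-1\big)\mu+\eta V(\mu).\tag{14}$$

The sphere $|\mu|=r$ is invariant, with radial eigenvalue $2r^2S'(r^2)/\tau<0$. The rates on it lie in $[(1-r)/2,(1+r)/2]$. Taking $d=2$ and $V=0$ gives the ring attractor.

**Step 3: the manifold.** The Nash–Tognoli theorem [22, Chapter 14] states that every closed smooth manifold is diffeomorphic to a nonsingular real algebraic set. Choose such a set in $\mathbb R^{d-1}$ for $M$, with $d\ge2$. The differentials of a set of generators of its ideal span its conormal space at every point. Homogenize these generators using the variable $\mu_d$, and let $U$ be the sum of their squares. Then $U$ is even, and

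$$V=-|\mu|^2\nabla U+(\mu\cdot\nabla U)\,\mu$$

is odd and satisfies $\mu\cdot V=0$.

On the sphere, Eq. 14 is a gradient descent of $U$. In the hemisphere $\mu_d>0$, the zeros of $U$ form a compact copy of $M$, and the Hessian of $U$ is positive definite transverse to this copy. All of its points are steady, with negative transverse eigenvalues within the sphere. The remaining eigenvalues are the radial one and the eigenvalues $-1/\tau$ of the differences within modules. ∎
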